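# Logarithmic Cardinality Costs and Fast Rates for Top-$k$ Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardinality-aware prediction combines a base classifier, which ranks the labels, with a selector, which decides how many to return. A list of length $k$ is commonly charged $\lambda\log k$. We show that the logarithm changes the rate at which errors of the base classifier are paid for. If the base classifier has a small logistic excess error $\epsilon$, then with its best selector it is within $(9\lambda\epsilon^2/32)^{1/3}$ of the Bayes error, for every distribution. The exponent and the constant are sharp. With a linear cost, or with cardinalities restricted to powers of two, the exponent is $1/2$.

For every concave cost under which the full list is affordable, we identify a function that is exactly the optimal $\mathscr H$-consistency bound of the logistic loss against top-$k$ classifiers. The same function is the exact limiting minimax error of agnostic learning. When both stages are learned, only the selector incurs a square-root rate. Finally, among these costs, the logarithm is asymptotically the best for a given total charge on long lists.

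## 1 Introduction

A cardinality-aware predictor returns a short list of labels for an easy input and a longer list for an ambiguous one. In the framework of Mao, Mohri and Zhong (2024a), developed further by Cortes et al. (2024), it is built in two stages. A base classifier $h$ is trained with a surrogate such as the logistic loss. A selector then chooses, for each input, the number $k$ of top-ranked labels to keep. The pair pays one for missing the correct label and $\lambda C(k)$ for the length of the list.

The experiments of Mao et al. (2024a) use $C(k)=\log k$. Their theory bounds each stage separately and makes no use of the shape of $C$. This leaves two questions. How much does an imperfect base classifier cost once the cardinality can adapt? Does the logarithm make any difference?

Existing results suggest a square-root answer. The logistic loss is consistent for the top-$k$ loss (Yang and Koyejo, 2020). A logistic excess error $\epsilon$ gives a top-$k$ excess error of at most about $k\sqrt{2\epsilon}$ (Mao et al., 2024a), and Pinsker's inequality removes the factor $k$. For broad classes of smooth surrogates, a square root cannot be avoided (Frongillo and Waggoner, 2021; Mao et al., 2024b). Better rates have come from noise assumptions (Bartlett et al., 2006) or from different surrogates (Cao et al., 2025; Mohri and Zhong, 2026). Randomized decoding has been used to bound online mistakes by surrogate losses (van der Hoeven, 2020).

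The work closest to ours concerns abstention. Bousquet and Zhivotovskiy (2021) and Neu and Zhivotovskiy (2020) showed that a learner that may abstain at a cost below $1/2$ competes at a fast rate with classifiers that never abstain. With two labels, our setting is theirs, and we use their idea that extra actions can replace a margin condition. For lists, Moran et al. (2023) proved $\sqrt T$ regret lower bounds at a fixed length, and showed that longer lists, if free of charge, allow negative regret. Bach (2025) designed convex losses for submodular size penalties and observed informally that concave penalties can make estimation more efficient. To our knowledge, no faster rate has been derived from the concavity of a cardinality cost beyond the case of abstention.

We answer both questions. Section 3 proves an $\mathscr H$-consistency bound for the logistic loss and shows that it is exactly optimal. It is attained by cutting the scores at a uniformly random threshold. Section 4 shows that the same function gives the minimax error of agnostic learning. Section 5 computes this function for the logarithmic cost, where it has order
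$$\min\{k\epsilon,\ \lambda^{1/3}\epsilon^{2/3}\}.$$
It also shows that linear costs and doubling sets of cardinalities lose the improvement, and that the logarithm is extremal.

## 2 Preliminaries

Let $\mathscr X$ be an infinite input space and $\mathscr Y=[n]$, with $n\ge2$. For a distribution $\mathscr D$ on $\mathscr X\times\mathscr Y$, let $p(x)$ be the vector of conditional label probabilities. We write $p(S)=\sum_{y\in S}p_y$. Logarithms are natural, and we make the usual measurability assumptions.

A base classifier is a function $h\colon\mathscr X\times\mathscr Y\to\mathbb R$, and a selector is a function $r\colon\mathscr X\to[n]$. The pair predicts the set $S_{h,r}(x)$ of the $r(x)$ labels with the highest scores, with ties going to the smaller index. For a cost $c=\lambda C$, the loss of a list $S$ is
$$\ell(S,y)=1_{y\notin S}+c(|S|).$$
We write $\mathscr E(h,r)$ for the expected loss of the pair. We write $\mathscr E_r^*$ for its infimum over all $h$, and $\mathscr E^*=\inf_r\mathscr E_r^*$ for the Bayes error. The constant selector $r\equiv k$ is denoted by $k$.

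Set $c(0)=c(n)-1$. The empty list then has the same loss as the full list for every $y$. This adds no new action: whenever a rule below produces the empty list, it can return the full list instead. Define
$$\delta_i=c(i)-c(i-1),\qquad D(s)=\delta_1+\dots+\delta_s,$$
so that $D(n)=1$.

**Definition 1.** The cost $c$ is *admissible* if $\delta_1\ge\dots\ge\delta_n>0$.

This says that $c$ is increasing and concave, and that the full list is not too expensive. The cost $\lambda\log k$ is admissible when $\lambda\log(2n)\le1$, and the cost $\lambda k$ when $\lambda n\le1$. All costs in this paper are admissible.

Under a label distribution $p$, the expected loss of $S$ is $c(n)-V(S,p)$, where
$$V(S,p)=p(S)-D(|S|)$$
is the *gain* of $S$. The vector $\delta$ is itself a label distribution, and
$$V(S,\delta)\le0\ \text{ for all }S,\qquad V([s],\delta)=0\ \text{ for all }s.\tag{1}$$

A vector $\pi\in[0,1]^n$ defines the random list $\{y:\pi_y>U\}$, with $U$ uniform on $(0,1)$. Let $\pi_{(1)}\ge\dots\ge\pi_{(n)}$ be its sorted entries. The list has at least $i$ elements with probability $\pi_{(i)}$, so its expected loss is
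$$\ell(\pi,y)=1-\pi_y+\hat c(\pi),\qquad \hat c(\pi)=c(0)+\sum_i\delta_i\pi_{(i)}.\tag{2}$$
The function $\hat c$ is the extension of Lovász (1983), which Bach (2025) also uses.

We follow the framework of $\mathscr H$-consistency bounds (Awasthi et al., 2022). For a loss $L(h,x,y)$, let $\mathscr E_L(h)$ be its expectation and $\mathscr E_L^*(\mathscr H)$ the infimum over $\mathscr H$. The minimizability gap is
$$\mathscr M_L(\mathscr H)=\mathscr E_L^*(\mathscr H)-\mathbb E_x\inf_{h\in\mathscr H}\mathbb E_{y|x}L(h,x,y).$$
We use the losses $\ell_r(h,x,y)=\ell(S_{h,r}(x),y)$ and $\ell_{\log}(h,x,y)=-\log q_h(x)_y$, where $q_h(x)$ is the softmax of $h(x,\cdot)$. Put
$$\epsilon_{\log}(h)=\mathbb E_x\,\mathrm{KL}(p(x)\,\|\,q_h(x)).$$
A symmetric and complete hypothesis set realizes every score vector in $\mathbb R^n$ at every $x$. For such a set,
$$\mathscr E^*_{\ell_r}(\mathscr H)-\mathscr M_{\ell_r}(\mathscr H)=\mathscr E_r^*,\qquad \mathscr E_{\ell_{\log}}(h)-\mathscr E^*_{\ell_{\log}}(\mathscr H)+\mathscr M_{\ell_{\log}}(\mathscr H)=\epsilon_{\log}(h).\tag{3}$$

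Our bounds are expressed through the following functions.

**Definition 2.** For $\eta>0$ and $k\in[n]$, let
$$g_\eta(t)=\frac1\eta\log\big(1+(e^\eta-1)t\big),\qquad W_k=\Big\{w\in[0,1]^n:\sum_iw_i=k\Big\},$$
$$\psi_k(\eta)=\max_{w\in W_k}\sum_i\delta_i\,g_\eta(w_i)-D(k),\qquad \Gamma_k(\epsilon)=\inf_{\eta>0}\Big\{\frac\epsilon\eta+\psi_k(\eta)\Big\}.$$
Let $\psi=\max_k\psi_k$, and define $\Gamma$ from $\psi$ in the same way.

**Lemma 3.**

(a) For $w\in W_k$, we have $\hat c(g_\eta(w))\le c(k)+\psi_k(\eta)$, where $g_\eta$ acts coordinatewise. The function $\psi_k$ is non-decreasing, and $0\le\psi_k(\eta)\le\eta/8$. In particular, $\Gamma(\epsilon)\le\sqrt{\epsilon/2}$.

(b) If $\delta_k>\delta_{k+1}$, then $\psi_k(\eta)=0$ for $\eta\le\log(\delta_k/\delta_{k+1})$. Hence $\Gamma_k(\epsilon)\le\epsilon/\log(\delta_k/\delta_{k+1})$.

(c) If $\delta_{k-j+1}=\dots=\delta_{k+j}$ for some $j\ge1$, and $\mu=2j\delta_k$, then $\Gamma_k(\epsilon)\ge\sqrt{\mu\epsilon}/5$ for $\epsilon\le\mu$.

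See Appendix A for the proof. Near zero, $\Gamma_k$ grows at most linearly if the cost is strictly concave at $k$, and as a square root otherwise.

## 3 $\mathscr H$-Consistency Bounds for the Logistic Loss

### 3.1 Smoothed selectors

A cut at a fixed rank may separate labels whose scores are nearly tied. A cut at a random score threshold rarely does. The length of the list then fluctuates, but under a concave cost the fluctuation brings a saving. Write $[t]_0^\eta=\min\{\max\{t,0\},\eta\}$.

**Definition 4.** Given $h$, $r$ and $\eta>0$, let $\theta(x)$ be the largest solution of
$$\sum_y\frac{\exp\big([h(x,y)-\theta]_0^\eta\big)-1}{e^\eta-1}=r(x).\tag{4}$$
The *smoothed selector* $r_\eta$ keeps the labels with $h(x,y)>\theta(x)+\eta U$, where $U$ is uniform on $(0,1)$.

The left side of (4) decreases continuously from $n$ to $0$, so $\theta(x)$ exists. The rule uses only the scores, $r(x)$ and $\eta$. Its error $\mathscr E(h,r_\eta)$ is averaged over $U$.

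**Theorem 5.** Let $\mathscr H$ be symmetric and complete. For every distribution, $h\in\mathscr H$, selector $r$ and $\eta>0$,
$$\mathscr E(h,r_\eta)-\mathscr E^*_{\ell_r}(\mathscr H)+\mathscr M_{\ell_r}(\mathscr H)\le\frac{\mathscr E_{\ell_{\log}}(h)-\mathscr E^*_{\ell_{\log}}(\mathscr H)+\mathscr M_{\ell_{\log}}(\mathscr H)}{\eta}+\mathbb E_x\,\psi_{r(x)}(\eta).$$

Appendix B.1 contains the proof. With $r\equiv k$, the theorem compares the smoothed list with the Bayes top-$k$ classifier. If the cost is strictly concave at $k$, then Lemma 3(b) gives a linear bound for small $\eta$, with no noise assumption.

Now take for $r$ a Bayes selector, so that $\mathscr E_r^*=\mathscr E^*$. Since $r_\eta$ is a mixture of deterministic selectors, we obtain the following.

**Corollary 6.** For every distribution and every $h$,
$$\inf_r\mathscr E(h,r)-\mathscr E^*\le\Gamma(\epsilon_{\log}(h)).$$

This connects the two stages. For costs $\bar c(x,k,y)\in[0,1]$, Mao et al. (2024a, Section 5.2) train selector scores $f$ with the loss
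$$\sum_k(1-\bar c(x,k,y))\log\sum_{k'}e^{f(x,k')-f(x,k)}.$$
They prove that if $f$ has excess error $\epsilon'$ over all measurable functions, then $r=\operatorname{argmax}_k f(\cdot,k)$ has excess cost at most $2\sqrt{\epsilon'}$. Normalizing our loss as $(\ell-c(1))/2$ gives
$$\mathscr E(h,r)-\mathscr E^*\le\Gamma(\epsilon_{\log}(h))+4\sqrt{\epsilon'}.$$
There is thus no conflict with the known lower bounds for smooth surrogates: a square root remains in the selector's term.

### 3.2 Tightness

A *decoder* is any map, possibly randomized, from score vectors to lists. For $r\equiv k$, Definition 4 gives a decoder, and no other decoder has a better guarantee.

**Theorem 7.** Let $k\in[n]$ and $h_\delta(x,y)=\log\delta_y$. For every $\eta>0$, there is a distribution on which every decoder applied to $h_\delta$ has error at least
$$\mathscr E_k^*+\epsilon_{\log}(h_\delta)/\eta+\psi_k(\eta).$$
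Moreover, for every $\epsilon>0$,
$$\inf_{\mathrm{dec}}\ \sup_{\mathscr D,\,h:\ \epsilon_{\log}(h)\le\epsilon}\big\{\mathscr E(\mathrm{dec}\circ h)-\mathscr E_k^*\big\}=\Gamma_k(\epsilon).\tag{5}$$

The proof is in Appendix B.2. The hard distribution randomly rounds the entries of $\delta$ near position $k$ to two levels with ratio $e^\eta$.

## 4 Learning Bounds for Arbitrary Hypothesis Sets

Theorem 5 is useful when the minimizability gap of the logistic loss is small. We now show that the same rate is achievable with no such condition.

Let $\mathscr H$ be any set of base classifiers and $\mathscr R$ any set of selectors. Define the minimax excess error
$$\mathrm{Exc}_m(\mathscr H,\mathscr R)=\inf_{\hat S}\sup_{\mathscr D}\Big\{\mathbb E\,\ell(\hat S(x),y)-\inf_{h\in\mathscr H,\,r\in\mathscr R}\mathscr E(h,r)\Big\}.$$
The outer infimum is over randomized algorithms that map $m$ i.i.d. examples to a list-valued predictor $\hat S$. Let $\Pi_{\mathscr H}(T)$ be the largest number of sequences of rankings that $\mathscr H$ induces on $T$ inputs. Define $\Pi_{\mathscr R}(T)$ likewise for sequences of cardinalities.

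**Theorem 8.** With $T=m+1$,
$$\mathrm{Exc}_m(\mathscr H,\mathscr R)\le\Gamma\Big(\frac{\log\Pi_{\mathscr H}(T)}T\Big)+\sqrt{\frac{2\log\Pi_{\mathscr R}(T)}T}.$$
If $\mathscr R=\{k\}$, the second term vanishes and $\Gamma$ can be replaced by $\Gamma_k$.

The algorithm, given in Appendix C.1, ranks the labels by an exponentially weighted vote of the base classifiers and cuts at a random threshold. Its analysis also bounds the regret on arbitrary sequences. For $n=2$, $c(1)=0$ and $c(2)=a<1/2$, the regret against $N$ classifiers is at most $\log N/\log\frac{1-a}{a}$. This recovers the bound $\log N/(2(1-2a))$ of Neu and Zhivotovskiy (2020).

**Theorem 9.** For every $k\in[n]$ and $\epsilon>0$,
$$\lim_{m\to\infty}\ \sup_{|\mathscr H|\le e^{\epsilon m}}\mathrm{Exc}_m(\mathscr H,\{k\})=\Gamma_k(\epsilon).\tag{6}$$

See Appendix C.2. By (5) and (6), a logistic excess error of $\epsilon$ is exactly as harmful in the worst case as a complexity of $\epsilon$ per example.

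## 5 Comparison of Cardinality Costs

### 5.1 Logarithmic cost

In this subsection, $c(k)=\lambda\log k$ and $\lambda(\log n+2)\le1$. For the value $\lambda=0.05$ used by Mao et al. (2024a), this allows up to $6\times10^7$ classes. Define
$$\varphi(\eta)=\log\frac{\sinh(\eta/2)}{\eta/2}.$$

**Theorem 10.**

(a) If $\lambda(\log n+1+\eta/2)\le1$, and in particular if $\eta\le2$, then $\psi(\eta)\le\lambda\varphi(\eta)\le\lambda\eta^2/24$.

(b) If $3\le k\le n/4$ and $\eta\le2$, then $\psi_k(\eta)\ge\lambda\varphi(\eta)-\lambda/k^2$.

(c) For all $k$, we have $\Gamma_k(\epsilon)\le(k+1)\epsilon$. Moreover,
$$\Gamma(\epsilon)\le\Big(\frac{9\lambda\epsilon^2}{32}\Big)^{1/3}\quad\text{for }\epsilon\le\frac{2\lambda}3,$$
and $\Gamma(\epsilon)\le\epsilon$ for larger $\epsilon$.

Appendix D.1 gives the proof. The displayed bound uses the smoothing width $\eta=(12\epsilon/\lambda)^{1/3}$, whatever the value of $k$.

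A selector sees the input itself, so it might do better than a decoder. The next result shows that Corollary 6 is nevertheless sharp. Let
$$\Lambda(\epsilon)=\sup_{\mathscr D,\,h:\ \epsilon_{\log}(h)\le\epsilon}\Big\{\inf_r\mathscr E(h,r)-\mathscr E^*\Big\}.$$

**Theorem 11.** Along any sequence of parameters with $\epsilon/\lambda\to0$ and $n^3\epsilon/\lambda\to\infty$,
$$\Lambda(\epsilon)=(1+o(1))\Big(\frac{9\lambda\epsilon^2}{32}\Big)^{1/3}.$$
The same formula holds for $\Gamma_k(\epsilon)$ if, in addition, $k\le n/4$ and $k^3\epsilon/\lambda\to\infty$.

See Appendix D.2.

For learning, consider linear base classifiers on $d$ features. Their rankings of $T$ inputs are determined by $T\binom n2$ linear inequalities in $nd$ parameters, so Sauer's lemma gives $\log\Pi_{\mathscr H}(T)\le nd\log(Tn^2)$. The same count applies to linear selectors over a set $\mathscr K$ of cardinalities. Theorems 8 and 10 then give an excess error of
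$$\widetilde O\bigg(\lambda^{1/3}\Big(\frac{nd}m\Big)^{2/3}+\frac{nd}m+\sqrt{\frac{|\mathscr K|d}m}\bigg).$$
Uniform convergence gives $\widetilde O(\sqrt{nd/m})$. In our bound, the number of classes has left the square-root term. Both terms of Theorem 8 are needed, even for small hypothesis sets.

**Theorem 12.** Let $d$ be an integer with $1\le d\le\lambda m$, and put $\epsilon=d/m$.

(a) If $8\le k\le n/4$, there is a set $\mathscr H$ of size $2^d$ with
$$\mathrm{Exc}_m(\mathscr H,\{k\})\ge2^{-8}\min\{k\epsilon,\ \lambda^{1/3}\epsilon^{2/3}\}.$$

(b) There is a set $\mathscr R$ of size $2^d$ with $\mathrm{Exc}_m(\{h_\delta\},\mathscr R)\ge\sqrt{\lambda\epsilon}/50$.

The proof is in Appendix D.3.

### 5.2 Linear cost and doubling cardinalities

The improvement requires both a curved cost and access to cardinalities near $k$.

**Proposition 13.** Consider either of the following settings.

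(i) The cost is $c(k)=\lambda k$, with $2\le k\le n-1$ and $\mu=2\lambda\min\{k-1,n-k\}$.

(ii) The cost is logarithmic and $\mu=\lambda\log2$. All lists, including those defining $\mathscr E^*$, have cardinality in a set $\mathscr K$ of powers of two. Also $k\in\mathscr K$ and $4\le k\le n/4$.

For $0<\epsilon\le\mu$, the left side of (5), the limit inferior in (6), and $\Lambda(\epsilon)$ are all at least $\sqrt{\mu\epsilon}/5$.

See Appendix D.4. The experiments of Mao et al. (2024a) use cardinalities that are powers of two, so obtaining the faster rate calls for a finer set. If $\mathscr K$ meets $[s,(1+\rho)s]$ for every $s\in[n]$, rounding each length up to $\mathscr K$ adds at most $\lambda\rho$ to our upper bounds.

### 5.3 Optimality of the logarithm

Could another concave cost do better? A cost that is nearly constant after a few labels hardly penalizes long lists. We therefore compare costs with the same total increase over long lists.

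**Theorem 14.** Let $n\ge3$ and $k_0=\lceil\log^2n\rceil$. For any admissible cost with $c(n)-c(k_0)=\mu$, and any $\eta>0$,
$$\psi(\eta)\ge\frac{\mu-1/\log n}{\log n+\eta}\,\varphi(\eta)-\frac{e^\eta-1}{\log^2n}.$$

Appendix D.5 contains the proof. Fix $\mu\in(0,1)$ and $\eta$, and let $n\to\infty$. The lower bound is then $(1+o(1))\mu\varphi(\eta)/\log n$. By Theorem 10(a), the logarithmic cost with $\lambda=\mu/\log(n/k_0)$ attains it.

By Theorem 7, $\psi(\eta)$ is the smallest additive term in Theorem 5 that is valid for all selectors. The logarithm therefore gives the asymptotically best uniform bound, including the constant, for every $\eta$.

## 6 Conclusion

The shape of the cardinality cost determines how errors of the base classifier affect a cardinality-aware predictor. One function, $\Gamma_k$, describes the effect exactly, both for the logistic surrogate and for agnostic learning. The logarithmic cost gives exponent $2/3$ uniformly over cardinalities, and it is asymptotically optimal among admissible costs.

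Our results require the full list to be an affordable action. The learning bounds hold in expectation. The smoothed selector is cheap to compute, but the agnostic algorithm enumerates the behaviors of the hypothesis sets and is not efficient in general.

## Appendix A. Proof of Lemma 3

Throughout the appendices, write $g=g_\eta$ and $\zeta=(e^\eta-1)/\eta$. The function $g$ is increasing and strictly concave on $[0,1]$, with
$$g(0)=0,\qquad g(1)=1,\qquad g'(t)=\zeta e^{-\eta g(t)}.$$

**(a)** The sorted version of $w$ lies in $W_k$. Hence
$$\hat c(g(w))=c(0)+\sum_i\delta_ig(w_{(i)})\le c(0)+D(k)+\psi_k(\eta)=c(k)+\psi_k(\eta).$$
Taking $w=1_{[k]}$ shows that $\psi_k\ge0$.

If $B$ is Bernoulli with mean $t$, then $g_\eta(t)=\eta^{-1}\log\mathbb Ee^{\eta B}$. This is non-decreasing in $\eta$ by Jensen's inequality, and at most $t+\eta/8$ by Hoeffding's lemma. Since $\sum_i\delta_iw_i\le D(k)$ on $W_k$, the remaining claims follow.

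**(b)** The tangents at $0$ and $1$ give $g(t)\le\zeta t$ and $g(t)\le1-\zeta e^{-\eta}(1-t)$. For $w\in W_k$, put $s=\sum_{i>k}w_i=\sum_{i\le k}(1-w_i)$. Then
$$\sum_i\delta_ig(w_i)-D(k)\le\zeta s\,(\delta_{k+1}-e^{-\eta}\delta_k)\le0.$$

**(c)** Let $w$ equal $1$ on the first $k-j$ coordinates, $1/2$ on the next $2j$, and $0$ elsewhere. This gives $\psi_k(\eta)\ge(\mu/\eta)\log\cosh(\eta/2)$. The inequality $\log\cosh u\ge u^2/2-u^4/12$ and the monotonicity of $\psi_k$ yield $\psi_k(\eta)\ge\mu\min\{\eta,2\}/10$. Thus, for $\epsilon\le\mu$,
$$\Gamma_k(\epsilon)\ge\min\{2\sqrt{\mu\epsilon/10},\ \mu/5\}\ge\sqrt{\mu\epsilon}/5.\qquad\blacksquare$$

## Appendix B. Proofs of the $\mathscr H$-Consistency Bounds

Fix a score vector $v$, its softmax $q$, and $k\in[n]$. Let $\theta$ solve (4) for $v$ and $k$, and set
$$\pi_y=\frac{[v_y-\theta]_0^\eta}\eta,\qquad w_y=\frac{e^{\eta\pi_y}-1}{e^\eta-1},\qquad b=\frac{e^\theta}{\sum_ye^{v_y}}.\tag{7}$$
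Then $w\in W_k$ and $\pi=g(w)$. The smoothed selector returns $\{y:\pi_y>U\}$.

The next lemma is an instance of the Kuhn–Tucker property of log-optimal portfolios (Cover and Thomas, 2006, Chapter 16).

**Lemma 15.** The vector $w$ maximizes $\sum_yq_yg(w_y)$ over $W_k$. For every $S$ of size $k$,
$$\sum_yq_y\,e^{\eta(1_S(y)-\pi_y)}\le1.$$

*Proof.* Put $u_y=q_ye^{-\eta\pi_y}$. Then $u_y=b$ if $0<w_y<1$, while $u_y\ge b$ if $w_y=1$ and $u_y\le b$ if $w_y=0$. For any $w'\in W_k$, it follows that
$$\sum_yu_y(w'_y-w_y)=\sum_y(u_y-b)(w'_y-w_y)\le0.$$
The objective is concave and its gradient at $w$ is $\zeta u$, so $w$ is a maximizer. Taking $w'=1_S$ gives
$$\sum_yq_ye^{\eta(1_S(y)-\pi_y)}-1=\sum_yu_y\big(e^{\eta1_S(y)}-e^{\eta\pi_y}\big)=(e^\eta-1)\sum_yu_y(1_S(y)-w_y)\le0.\qquad\blacksquare$$

### B.1 Proof of Theorem 5

Fix $x$, put $p=p(x)$, and use (7) with $v=h(x,\cdot)$ and $k=r(x)$. For $|S|=k$, let $f_y=\eta(1_S(y)-\pi_y)$. Jensen's inequality and Lemma 15 give
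$$\sum_yp_yf_y-\mathrm{KL}(p\|q)=\sum_{y:\,p_y>0}p_y\log\frac{q_ye^{f_y}}{p_y}\le\log\sum_yq_ye^{f_y}\le0.$$
By (2) and Lemma 3(a),
$$\sum_yp_y\big(\ell(\pi,y)-\ell(S,y)\big)=\frac1\eta\sum_yp_yf_y+\hat c(\pi)-c(k)\le\frac{\mathrm{KL}(p\|q)}\eta+\psi_k(\eta).$$
Choose for $S$ the $k$ most probable labels, take the expectation over $x$, and apply (3). $\blacksquare$

### B.2 Proof of Theorem 7

**A random label distribution.** Use (7) with $v_y=\log\delta_y$, so that $q=\delta$. Lemma 15 gives
$$\sum_y\delta_y\pi_y=D(k)+\psi_k(\eta).$$
Draw a random set $A$ by systematic sampling (Madow, 1949). That is, for $U'$ uniform on $[0,1)$, define $A$ by
$$|A\cap[s]|=\lfloor w_1+\dots+w_s+U'\rfloor,\qquad s=0,\dots,n.\tag{8}$$
Then $|A|=k$ and $\mathbb P(y\in A)=w_y$. Put $p_A(y)=\delta_ye^{\eta(1_A(y)-\pi_y)}$. We claim that
$$p_A(y)-\delta_y=b(e^\eta-1)(1_A(y)-w_y).\tag{9}$$
If $w_y\in\{0,1\}$, both sides vanish. Otherwise $\delta_y=be^{\eta\pi_y}$ and $p_A(y)=be^{\eta1_A(y)}$, and (9) follows from (7).

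By (9), $p_A$ is a probability vector and $\mathbb Ep_A=\delta$. Define
$$I_\eta=\mathbb E\,\mathrm{KL}(p_A\|\delta),\qquad V_\eta=\mathbb E\,V(A,p_A).$$
The definition of $p_A$ gives $I_\eta=\eta\big(\mathbb Ep_A(A)-\sum_y\delta_y\pi_y\big)$. Therefore
$$V_\eta=I_\eta/\eta+\psi_k(\eta).\tag{10}$$

**Lemma 16.** If $\epsilon>0$ and $\gamma<\Gamma_k(\epsilon)$, then some $\eta$ satisfies $I_\eta<\epsilon$ and $V_\eta>\gamma$.

*Proof.* By strict concavity, the maximizer $w$ is unique, and so it depends continuously on $\eta$. Thus
$$I_\eta=\eta\sum_y\delta_y\big(w_ye^{\eta(1-\pi_y)}-\pi_y\big)$$
is continuous. Also $0\le I_\eta\le\eta$.

The function $\Gamma_k$ is concave, hence continuous on $(0,\infty)$. Choose $\epsilon'\in(0,\epsilon)$ with $\Gamma_k(\epsilon')>\gamma$. If $I_\eta=\epsilon'$ for some $\eta$, then (10) gives $V_\eta\ge\Gamma_k(\epsilon')>\gamma$. Otherwise $I_\eta<\epsilon'$ for all $\eta$, and for large $\eta$,
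$$V_\eta\ge\psi_k(\eta)\ge\Gamma_k(\epsilon')-\epsilon'/\eta>\gamma.\qquad\blacksquare$$

**The hard instance.** Identify the possible values of $A$ with points of $\mathscr X$. Let $\mathscr D_\eta$ draw $x=A$ and then $y\sim p_A$. Under this distribution,
$$\epsilon_{\log}(h_\delta)=I_\eta,\qquad \mathscr E_k^*\le c(n)-V_\eta.$$
Since $h_\delta$ does not depend on $x$, a decoder's output is independent of the label. The label has marginal law $\delta$, so by (1) the decoder has error at least $c(n)$.

Equation (10) now proves the first claim. Lemma 16 gives the lower bound in (5), and Theorem 5 gives the upper bound. $\blacksquare$

## Appendix C. Proofs of the Learning Bounds

### C.1 Proof of Theorem 8

First let $\mathscr H$ and $\mathscr R$ be finite, and let $(x_t,y_t)_{t\le T}$ be any sequence. We compare the learner's loss with the mix loss, as in Vovk (1990) and Neu and Zhivotovskiy (2020).

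**A fixed selector.** Fix $r$ and $\eta$. Give each $h$ the weight
$$\omega_t(h)=\exp\Big(\eta\sum_{s<t}1_{y_s\in S_{h,r}(x_s)}\Big),\qquad Z_t=\sum_h\omega_t(h).$$
Let
$$w_t(y)=Z_t^{-1}\sum_h\omega_t(h)1_{y\in S_{h,r}(x_t)},$$
and predict with $\pi_t^r=g(w_t)$. All the lists being averaged have size $r(x_t)$, so $w_t\in W_{r(x_t)}$. Moreover,
$$Z_{t+1}/Z_t=1+(e^\eta-1)w_t(y_t)=e^{\eta\pi_t^r(y_t)}.$$
Multiplying over $t$ shows that, for every $h$,
$$\sum_t\pi_t^r(y_t)\ge\sum_t1_{y_t\in S_{h,r}(x_t)}-\frac{\log|\mathscr H|}\eta.$$
By (2) and Lemma 3(a),
$$\sum_t\ell(\pi_t^r,y_t)\le\min_h\sum_t\ell(S_{h,r}(x_t),y_t)+\frac{\log|\mathscr H|}\eta+\sum_t\psi_{r(x_t)}(\eta).\tag{11}$$

**Combining the selectors.** Treat the sequences $(\pi_t^r)_t$, for $r\in\mathscr R$, as experts. For $N$ experts with losses in $[0,1]$, exponential weights has expected regret at most $\sqrt{(T/2)\log N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Our losses lie in $[c(1),c(1)+2]$. This step therefore adds at most $\sqrt{2T\log|\mathscr R|}$ to (11).

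**From sequences to samples.** For general $\mathscr H$ and $\mathscr R$, we use a standard exchangeability argument (see Audibert, 2009). Given $m$ examples and a test input, insert the test input at a uniformly random position $t\in[T]$. Keep one representative of each behavior of $\mathscr H$, and of $\mathscr R$, on these $T$ inputs. Run the algorithm above and return its prediction at round $t$. This uses only labels from the sample.

The $T$ examples are i.i.d. and independent of $t$. The expected test loss is therefore $1/T$ times the expected cumulative loss. The expected cumulative loss of the best pair is at most $T\inf_{h,r}\mathscr E(h,r)$. Taking the infimum over $\eta$ completes the proof. $\blacksquare$

### C.2 Proof of Theorem 9

Theorem 8 gives the upper bound. For the lower bound, fix $\gamma<\Gamma_k(\epsilon)$ and take $\eta$ from Lemma 16. We use a random code and the strong converse argument of Wolfowitz (1957).

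Let $x$ be uniform on $(m+1)^3$ points, and let $N=\lfloor e^{\epsilon m}\rfloor$. For each $j\in[N]$ and each point $x$, draw an independent copy $A_j(x)$ of the set in (8). Put $h_j(x,y)=1_{y\in A_j(x)}$ and $\mathscr H=\{h_1,\dots,h_N\}$. Choose $J$ uniformly in $[N]$, and draw labels from $p_{A_J(x)}$. The top-$k$ list of $h_J$ has expected gain $V_\eta$.

We show that a learner that knows $\mathscr H$, but not $J$, has expected gain at most $o(1)$. The training inputs $x_1,\dots,x_m$ and the test input $x$ are distinct with probability at least $1-1/(m+1)$. Since gains are bounded, we may condition on distinct inputs.

The posterior of $J$ is
$$\rho_j=\frac{L_j}{\sum_iL_i},\qquad L_j=\prod_{t\le m}\frac{p_{A_j(x_t)}(y_t)}{\delta_{y_t}}.$$
The conditional law of the test label is $\bar p=\sum_j\rho_jp_{A_j(x)}$. By (1), every list has conditional gain at most $\|\bar p-\delta\|_1$. The vectors $p_{A_j(x)}$ are i.i.d. with mean $\delta$, and they are independent of $\rho$. Hence, for each $y$,
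$$\mathbb E(\bar p_y-\delta_y)^2\le\mathbb E\sum_j\rho_j^2=\mathbb E\rho_J.$$

It remains to show that $\mathbb E\rho_J\to0$. Choose $\epsilon'\in(I_\eta,\epsilon)$. The variable $\log L_J$ is a sum of $m$ bounded i.i.d. terms with mean $I_\eta$, so $\mathbb P(L_J>e^{\epsilon'm})\to0$. Let $\mathbb E_0$ denote the expectation when the training labels are i.i.d. with law $\delta$, independently of the sets $A_j$. A change of measure gives
$$\mathbb E\big[\rho_J1_{L_J\le e^{\epsilon'm}}\big]=\frac1N\sum_j\mathbb E_0\big[L_j\rho_j1_{L_j\le e^{\epsilon'm}}\big]\le\frac{e^{\epsilon'm}}N\to0.$$

Thus the best learner's excess error, averaged over $\mathscr H$ and $J$, is at least $V_\eta-o(1)$. Some realization of $\mathscr H$ therefore has minimax excess error at least $\gamma-o(1)$. Let $\gamma\uparrow\Gamma_k(\epsilon)$. $\blacksquare$

## Appendix D. Proofs for Specific Costs

The product formula for $\sinh$, together with $u-u^2/2\le\log(1+u)\le u$, gives
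$$\frac{\eta^2}{24}-\frac{\eta^4}{2880}\le\varphi(\eta)\le\frac{\eta^2}{24}.\tag{12}$$
The substitution $u=g(t)$ gives
$$\int_0^1g'(t)\log g'(t)\,dt=\int_0^1(\log\zeta-\eta u)\,du=\log\zeta-\frac\eta2=\varphi(\eta).\tag{13}$$

### D.1 Proof of Theorem 10

Put $z(t)=kg'(t)$.

**(a)** Fix $w\in W_k$. By the rearrangement inequality, it suffices to bound $\hat c(g(w))-c(k)$. Let $s(t)=|\{y:w_y>t\}|$. Then
$$\int_0^1s(t)\,dt=k,\qquad \hat c(g(w))=\int_0^1c(s(t))g'(t)\,dt.$$
For $s\ge1$, the concavity of the logarithm gives
$$c(s)\le\lambda\Big(\log z(t)+\frac s{z(t)}-1\Big).$$
This also holds for $s=0$. Indeed, $z(t)\ge g'(1)\ge e^{-\eta/2}$, and $c(0)=\lambda\log n-1\le-\lambda(1+\eta/2)$.

Set $s=s(t)$, multiply by $g'(t)$, and integrate. The last two terms cancel, and (13) gives $\hat c(g(w))\le\lambda\log k+\lambda\varphi(\eta)$.

**(b)** For $\eta\le2$, we have $0.4\le g'\le3.2$. Hence $z$ is a decreasing function with values in $[1,n]$. Let $a(s)$ be the length of the interval $\{t\in[0,1]:z(t)>s\}$, and put $w_i=\int_{i-1}^ia(s)\,ds$. Then $\sum_iw_i=\int_0^1z=k$, so $w\in W_k$. By Jensen's inequality,
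$$g(w_i)\ge\int_{i-1}^ig(a(s))\,ds=\int_0^1[z(t)-i+1]_0^1\;g'(t)\,dt.$$
Multiply by $\delta_i$ and sum over $i$. If $c_{\rm lin}$ is the piecewise linear interpolation of $c$, we obtain
$$c(k)+\psi_k(\eta)\ge\int_0^1c_{\rm lin}(z(t))g'(t)\,dt.$$
For $z\in[1,n]$, the interpolation error $\lambda\log z-c_{\rm lin}(z)$ is at most $\lambda/(8\lfloor z\rfloor^2)\le\lambda/(2z^2)$. Therefore
$$\psi_k(\eta)\ge\lambda\varphi(\eta)-\frac\lambda{2k^2}\int_0^1\frac{dt}{g'(t)}.$$
The last integral equals $1/\zeta+\eta/2\le2$.

**(c)** For $2\le k<n$,
$$\delta_k=\lambda\int_{k-1}^k\frac{ds}s\ge\Big(1+\frac1k\Big)\lambda\int_{k-1}^k\frac{ds}{s+1}=\Big(1+\frac1k\Big)\delta_{k+1}.$$
Also $\delta_1\ge2\lambda\ge2\delta_2$. Since $\log(1+1/k)\ge1/(k+1)$, Lemma 3(b) gives the first claim for $k<n$. For $k=n$, we have $\Gamma_n=0$.

For the other claims, apply (a) with $\eta=(12\epsilon/\lambda)^{1/3}$ if $\epsilon\le2\lambda/3$, and with $\eta=2$ otherwise. $\blacksquare$

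### D.2 Proof of Theorem 11

The upper bounds follow from Corollary 6 and Theorem 10(c).

Put $t=\epsilon/\lambda$. Suppose that $k\le n/4$ and $k^3t\to\infty$, so that $k^{-2}=o(t^{2/3})$. Theorem 10(b) and the monotonicity of $\psi_k$ give
$$\psi_k(\eta)/\lambda\ge\varphi(\min\{\eta,2\})-k^{-2}.\tag{14}$$
By (12), $\varphi(\min\{\eta,2\})\ge\min\{\eta,2\}^2/25$. For $\eta\ge t^{1/4}$, this is at least $t^{1/2}/25$, which dominates $t^{2/3}$. For $\eta\le t^{1/4}$, we have $\varphi(\eta)=(1-o(1))\eta^2/24$ uniformly. Minimizing over $\eta$ yields
$$\Gamma_k(\epsilon)\ge(1-o(1))\,\lambda\,(9t^2/32)^{1/3}.$$

For $\Lambda$, take $k=\lfloor n/4\rfloor$. By Lemma 16, choose $\eta$ with $I_\eta<\epsilon$ and $V_\eta\ge(1-t)\Gamma_k(\epsilon)$. On $\mathscr D_\eta$, every decoder of $h_\delta$ has error at least $\mathscr E_k^*+V_\eta$. Thus (5) and (10) imply
$$\psi_k(\eta)\le V_\eta\le\Gamma_k(\epsilon)\le\lambda t^{2/3}.$$
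By (14), it follows that $\eta=O(t^{1/3})$.

Any selector applied to $h_\delta$ returns a prefix $[s]$. By (8) and (9),
$$V([s],p_A)=b(e^\eta-1)\Big(|A\cap[s]|-\sum_{i\le s}w_i\Big)\le b(e^\eta-1).$$
The vector $w\in W_k$ is non-increasing, so $w_k>0$. Hence $b<\delta_k\le\lambda/(k-1)$. Every selector therefore has gain at most $O(\lambda t^{1/3}/k)=o(\lambda t^{2/3})$. The Bayes predictor has gain at least $V_\eta$, which proves the lower bound on $\Lambda$. $\blacksquare$

### D.3 Proof of Theorem 12

We use the method of Assouad (1983). Let $p_\pm=\bar p\pm v$ be label distributions, where $V(S,\bar p)\le0$ for all $S$. Let $S_\pm$ be two lists, and put
$$\tau=\tfrac12\|v\|_1,\qquad \bar V=\tfrac12\big(V(S_+,p_+)+V(S_-,p_-)\big).$$

Take inputs $0,1,\dots,d$ and a number $\alpha\in(0,1]$. For $\sigma\in\{\pm1\}^d$, give input $i\ge1$ mass $\alpha/d$ and label distribution $p_{\sigma_i}$. Give input $0$ mass $1-\alpha$ and label distribution $\delta$. The comparator indexed by $\sigma$ predicts $S_{\sigma_i}$ at $i$ and a fixed prefix at $0$. Its gain, averaged over $\sigma$, is $\alpha\bar V$.

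A learner's gain is at most $0$ at input $0$, and at most $\sigma_iv(\hat S(i))$ at input $i$. Here $|v(S)|\le\tau$ for all $S$. By Pinsker's inequality, flipping $\sigma_i$ changes the law of the sample by at most $\sqrt{\alpha\,\mathrm{KL}(p_+\|p_-)/(2\epsilon)}$ in total variation. Averaging over $\sigma$ gives
$$\mathrm{Exc}_m\ge\alpha\bigg(\bar V-\tau\sqrt{\frac{\alpha\,\mathrm{KL}(p_+\|p_-)}{2\epsilon}}\bigg).\tag{15}$$

**(a)** Put $t=(\epsilon/\lambda)^{1/3}\le1$, $j=\max\{1,\lfloor kt/8\rfloor\}$ and $u=j/k$. Then
$$t/16\le u\le\max\{1/k,\ t/8\}\le1/8.$$
Let $B_+=\{k-j+1,\dots,k\}$ and $B_-=\{k+1,\dots,k+j\}$. Their total $\delta$-mass is
$$\mu=\lambda\log\frac{1+u}{1-u}\in[2\lambda u,\,3\lambda u].$$
Obtain $\bar p$ by averaging $\delta$ over $B_+\cup B_-$. It is a mixture of permutations of $\delta$, so $V(S,\bar p)\le0$ for all $S$. With $\beta=4u\le1/2$, set
$$v=\frac{\beta\mu}{2j}(1_{B_+}-1_{B_-}),\qquad S_\pm=[k-j]\cup B_\pm.$$
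Use the prefix $[k]$ at input $0$, so that all comparators are top-$k$ classifiers. We have $\tau=\beta\mu/2\ge4\lambda u^2$ and
$$\bar V=\tau+\frac\lambda2\log(1-u^2)\ge\tau-\lambda u^2,$$
$$\mathrm{KL}(p_+\|p_-)=\mu\beta\log\frac{1+\beta}{1-\beta}\le\frac83\mu\beta^2\le128\lambda u^3.$$
Choose $\alpha=\min\{1,\epsilon/(256\lambda u^3)\}$. The square root in (15) is then at most $1/2$, so
$$\mathrm{Exc}_m\ge\alpha\lambda u^2=\min\Big\{\lambda u^2,\frac\epsilon{256u}\Big\}\ge2^{-8}\min\{k\epsilon,\ \lambda t^2\}.$$

**(b)** Take $\bar p=\delta$, $\alpha=1$, $S_+=[1]$ and $S_-=[2]$. The comparators are then selectors for $h_\delta$. Let $v=\tau(1_{\{1\}}-1_{\{2\}})$, with $\tau=\sqrt{\delta_2\epsilon}/10\le\delta_2/2$.

We have $\bar V=\tau/2$. Bounding the KL divergence by the $\chi^2$ divergence gives $\mathrm{KL}(p_+\|p_-)\le12\tau^2/\delta_2=0.12\,\epsilon$. The square root in (15) is therefore at most $1/4$. Since $\delta_2=\lambda\log2$, we obtain $\mathrm{Exc}_m\ge\tau/4\ge\sqrt{\lambda\epsilon}/50$. $\blacksquare$

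### D.4 Proof of Proposition 13

First suppose that the hypothesis of Lemma 3(c) holds. The bounds on (5) and (6) follow from that lemma. For $\Lambda$, define $B_\pm$ as in Appendix D.3, and use $h_\delta$ at a single input with label distribution
$$p=\delta+\delta_k\sqrt{\epsilon/\mu}\,(1_{B_-}-1_{B_+}).$$
Then $\mathrm{KL}(p\|\delta)\le\chi^2(p\|\delta)=\epsilon$. Every prefix has non-positive gain, while the $k$-set $[k-j]\cup B_-$ has gain $\sqrt{\mu\epsilon}/2$.

This proves (i), with $j=\min\{k-1,n-k\}$.

For (ii), interpolate $c$ linearly between $0$, $n$ and the powers of two in $[n]$. The result is admissible. With $s=2\lambda(\log2)/k$, its slopes on $(k/2,k]$, $(k,2k]$ and $(2k,4k]$ are $s$, $s/2$ and $s/4$.

Replace the middle slope by $s$ on $(k,5k/4]$ and by $s/3$ on $(5k/4,2k]$. This preserves concavity and the values at all the interpolation points. The new cost agrees with $c$ on $\mathscr K$. It satisfies the hypothesis of Lemma 3(c) with $j=k/4$ and $\mu=\lambda\log2$.

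The three lower bounds above use only comparators of size $k$. They therefore apply to the original cost when lists are restricted to $\mathscr K$. $\blacksquare$

### D.5 Proof of Theorem 14

We may assume that $\mu>1/\log n$, since $\psi\ge0$. Define
$$f(u)=\max_{t\in[0,1]}\{g(t)-\zeta e^{-u}t\}-(1-\zeta e^{-u})_+.$$
The subtracted term is the same maximum taken over $t\in\{0,1\}$, so $f\ge0$. The maximizer satisfies $g(t)=[u]_0^\eta/\eta$. Hence $f$ vanishes outside $(0,\eta)$, and on that interval
$$f(u)=\frac{u-1+e^{-u}}\eta-(1-\zeta e^{-u})_+.$$
Using $1<\zeta<e^\eta$ and (13),
$$\int f=\Big(\frac\eta2-1+\zeta e^{-\eta}\Big)-\big(\eta-\log\zeta-1+\zeta e^{-\eta}\big)=\varphi(\eta).$$

**Choosing a threshold.** Let $B=\{i>k_0:\delta_i\ge1/(n\log n)\}$. Then $\delta(B)\ge\mu-1/\log n$. For $i\in B$, we also have $\delta_i\le1/i\le1/\log^2n$. Put
$$F(\theta)=\sum_y\delta_yf(\log\delta_y-\theta),\qquad \Theta=[-\log(n\log n)-\eta,\ -2\log\log n].$$
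The interval $\Theta$ has length at most $\log n+\eta$, and $\int_\Theta F\ge\delta(B)\varphi(\eta)$. Hence some $\theta\in\Theta$ satisfies
$$F(\theta)\ge\frac{\mu-1/\log n}{\log n+\eta}\,\varphi(\eta)>0.\tag{16}$$

Put $b=e^\theta\le1/\log^2n$ and $z=\zeta b$. Let $w_y$ be the maximizer in the definition of $f(\log\delta_y-\theta)$, and let $\kappa=\sum_yw_y$. Then $\kappa>0$ by (16), and
$$F(\theta)=\sum_y\delta_yg(w_y)-z\kappa-\sum_y(\delta_y-z)_+.$$

**Rounding to an integer cardinality.** Let $k=\lceil\kappa\rceil$. At least $k$ coordinates of $w$ are positive, so we can increase positive coordinates until we reach some $w'\in W_k$. Each such coordinate has $\delta_y>b$. Thus $\delta_yg(w_y)$ increases at rate at least $bg'(1)=ze^{-\eta}$.

Since $D(k)\le kz+\sum_y(\delta_y-z)_+$, it follows that
$$\psi_k(\eta)\ge\sum_y\delta_yg(w'_y)-D(k)\ge F(\theta)-(k-\kappa)z(1-e^{-\eta})\ge F(\theta)-z\eta.$$
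Finally, $z\eta=b(e^\eta-1)\le(e^\eta-1)/\log^2n$. Together with (16), this proves the theorem. $\blacksquare$
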